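# Universal Variance Reduction for Finite-Sum Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium problems defined by data lead to monotone inclusions whose operator is an average of $n$ components. When the components are $L$-Lipschitz in mean square and a solution lies within distance $R$, Cai, Alacaoglu and Diakonikolas reach expected residual $\varepsilon$ with $\widetilde O(n+\sqrt nLR/\varepsilon)$ oracle calls, and Zhou has since removed the logarithms. We determine the complexity beyond the Lipschitz assumption. For components that are $\nu$-Hölder in mean square, it is
$$\Theta\big(n+n^{\nu/(1+\nu)}(LR^\nu/\varepsilon)^{2/(1+\nu)}\big),$$
and a similar formula holds for a larger class of moduli of continuity. One algorithm attains all of these bounds without being told anything about the modulus. Its output is always correct, and its cost has the optimal dependence on the confidence level. These properties strengthen the earlier results already in the Lipschitz case. The matching lower bounds apply to arbitrary randomized algorithms, and no logarithmic factors separate them from the upper bounds.

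## 1 Introduction

This paper concerns the problem of finding $u_*\in\mathbb R^d$ with
$$0\in F(u_*)+G(u_*),\qquad F=\frac1n\sum_{i=1}^nF_i. \tag{MI}$$
Here $F$ is monotone and continuous, and $G$ is a maximally monotone set-valued operator. An algorithm may evaluate single components $F_i$ and resolvents of $G$.

Variational inequalities and convex-concave games with an empirical objective have this form. Their operators need not be Lipschitz. For example, take $1<p<2$, closed convex sets $X,Y$, and the game
$$\min_{x\in X}\max_{y\in Y}\ \frac1n\sum_{i=1}^n\Big(|\langle a_i,x\rangle-b_i|^p+\langle y,A_ix\rangle\Big).$$
Over a distance $r$, the components of its operator change by at most $Lr+Hr^{p-1}$ for suitable $L,H$. The second term cannot be dropped in general.

**Optimality measures.** We use the residual $\mathrm{Res}(u)=\mathrm{dist}(0,F(u)+G(u))$. Our algorithm returns a point $u$ together with a vector $y\in F(u)+G(u)$ of norm at most $\varepsilon$. Thus only its cost is uncertain. We bound the cost in expectation and with probability $1-\delta$.

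**Context.** For Lipschitz problems, variance reduction first gave a saving of $\sqrt n$ for the duality gap (Carmon et al., 2019; Alacaoglu and Malitsky, 2022). Cai, Alacaoglu and Diakonikolas (2024) obtained the same saving for the residual. Their main theorem gives expected residual $\varepsilon$ at expected cost $\widetilde O(n+\sqrt nLR/\varepsilon)$, using an inexact Halpern iteration that is given $L$.

The best bound we know of is $O(n+\sqrt nLR/\varepsilon)$, due to Zhou (2026). That method is given both $L$ and $R$, and its guarantee is in mean square. Zhou proves a matching lower bound for linear-span algorithms and asks whether it extends to unrestricted ones. Both papers require Lipschitz continuity. Reaching confidence $1-\delta$ by repeating either method multiplies its cost by $\log(1/\delta)$.

**Our contributions.** For this summary, suppose that the components are $\nu$-Hölder in mean square with constant $L$, where $0<\nu\le1$. Let $L_F\le L$ be a Hölder constant of $F$, and put
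$$\kappa=LR^\nu/\varepsilon,\qquad \kappa_F=L_FR^\nu/\varepsilon,\qquad \ell=\log(1/\delta)\ge1.$$
For $\kappa_F>2$, we show that the oracle complexity is
$$\Theta\Big(n+\min\Big\{n\kappa_F^{\frac2{1+\nu}},\ \ n^{\frac\nu{1+\nu}}\kappa^{\frac2{1+\nu}}+n^{\frac{1+\nu}{2+\nu}}\kappa^{\frac2{2+\nu}}\ell^{\frac1{2+\nu}}\Big\}\Big), \tag{1.1}$$
with constants depending only on $\nu$. This improves on the results above in four ways.

- *Weaker continuity.* Variance reduction saves a factor of up to $n^{1/(1+\nu)}$ for every $\nu>0$. Theorem 3.2 also covers moduli such as $Lr+Hr^\nu$.
- *No smoothness input.* The algorithm uses only $n,R,\varepsilon,\delta$. If the moduli are known, it can do without $R$ instead.
- *Optimal confidence.* For $\nu=1$ the cost is
$$O\big(n+\sqrt n\,\kappa+(n\kappa)^{2/3}\ell^{1/3}\big),$$
compared with $O((n+\sqrt n\kappa)\ell)$ for repetition. The price of confidence is at most a factor $O(\ell^{1/3})$. It is only a constant factor when $\ell\le\max\{\kappa/\sqrt n,\,n/\kappa^2\}$.
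- *Unrestricted lower bound.* Theorem 4.1 holds with $G=0$. It assumes neither a span condition nor bounded queries.

**Further related work.** Fast deterministic residual rates in the Lipschitz case are due to Diakonikolas (2020) and Yoon and Ryu (2021). Jiang and Yoon (2026) obtain such rates from relative-error proximal steps. For Hölder operators, Nemirovski (2004) gives the deterministic gap rate, and Stonyakin et al. (2022) give a method that adapts to the exponent. Rodomanov et al. (2024) develop universal variance reduction for convex minimization. Nguyen-Trung et al. (2026) treat possibly nonmonotone finite sums at cost $O(n+n^{2/3}/\varepsilon)$. Lower bounds for finite-sum gap problems appear in Han et al. (2024).

Our algorithm uses several known ideas:

- Its outer stages are a form of recursive regularization (Allen-Zhu, 2018; Chen and Luo, 2024; Ji et al., 2026).
- Each stage takes hybrid proximal extragradient steps (Solodov and Svaiter, 1999), with an additive tolerance in the spirit of Nesterov (2015).
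- Its resolvent routine adapts the second phase of Zhou's method, which runs centered stochastic iterations under doubling regularization and carries a recursive operator estimate (Nguyen et al., 2017).
- Its selection among independent runs is that of Nemirovski and Yudin (1983) and Hsu and Sabato (2016). Davis et al. (2021) use this rule inside a proximal method.

The main new step is to turn the inner routine into a verifiable resolvent oracle of cost $O(n)$ that needs no Lipschitz constant. Every outer step can then be checked, and a failure costs only one repeated step.

## 2 Preliminaries

Norms are Euclidean. An operator $A$ is monotone if $\langle y-y',x-x'\rangle\ge0$ whenever $y\in A(x)$ and $y'\in A(x')$. If $A$ is maximally monotone and $t>0$, the resolvent $J_{tA}=(\mathrm{Id}+tA)^{-1}$ is single-valued and defined everywhere, and both $J_{tA}$ and $\mathrm{Id}-J_{tA}$ are nonexpansive. Adding a continuous monotone map on $\mathbb R^d$ preserves maximal monotonicity. These facts can be found in Bauschke and Combettes (2017).

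**Assumption 1.** The map $F$ is monotone, $G$ is maximally monotone, and $T=F+G$ has a zero $u_*$ with $\|u_0-u_*\|\le R$, where $R>0$.

Fix $\nu\in(0,1]$. A function $\omega:[0,\infty)\to[0,\infty)$, positive away from $0$, is a *$\nu$-regular modulus* if
$$\gamma\,\omega(r)\le\omega(\gamma r)\le\gamma^\nu\omega(r)\qquad(r>0,\ 0\le\gamma\le1).$$
Any positive linear combination of powers with exponents in $[\nu,1]$ is an example. Such a modulus is continuous, increasing and unbounded. For $a>0$ it satisfies
$$\omega(a)\min\{1,r/a\}\le\omega(r)\le\omega(a)\max\{1,r/a\}. \tag{2.1}$$

**Assumption 2.** There are $\nu$-regular moduli $\omega_F\le\omega$ and a sampling oracle $F_\xi$ with $\mathbb EF_\xi=F$ such that, for all $x,x'$,
$$\|F(x)-F(x')\|\le\omega_F(\|x-x'\|),\qquad \mathbb E\|F_\xi(x)-F_\xi(x')\|^2\le\omega(\|x-x'\|)^2.$$

The oracle may be a uniformly chosen component or an importance-weighted one. By Jensen's inequality, one can always take $\omega_F=\omega$. The choice $\omega(r)=Lr$ is the monotone Lipschitz setting of Cai et al. (2024).

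**Oracle complexity.** One evaluation of $F_i$, $F_\xi$ or $J_{tG}$ counts as one call, so an evaluation of $F$ costs $n$ calls. Throughout, $0<\delta\le1/e$ and $\ell=\log(1/\delta)$. For integers $K\ge1$, define
$$\mathcal E(K)=\frac1{\sqrt K}\min\Big\{\omega_F\Big(\frac R{\sqrt K}\Big),\ \sqrt{\frac{1+\ell/K}{n}}\ \omega\Big(\frac R{\sqrt K}\Big)\Big\},\qquad K_*=\min\{K:\mathcal E(K)\le\varepsilon\}.$$
We will show that the complexity is of order $nK_*$. Since $\sqrt K\,\mathcal E(K)$ is nonincreasing,
$$\mathcal E(K')\le\sqrt{K/K'}\ \mathcal E(K)\qquad(K'\ge K). \tag{2.2}$$
We also use the constant $C_\nu=\max_{s\ge0}(s+1)^42^{-\nu s}$.

## 3 Algorithm and Analysis

The method is built on a routine $\mathtt{Resolve}(w,v,\eta,N,m)$, described in Section 3.2. It always returns a pair $(u,y)$ with $y\in T(u)$, and it tries to make $u$ close to $J_{\eta T}(w+\eta v)$. The real parameter $N\ge1$ controls its accuracy, and the integer $m\ge1$ controls its reliability.

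For a tolerance $a>0$, we accept the pair if
$$\|u-w+\eta(y-v)\|\le\tfrac14\|u-w\|+a. \tag{3.1}$$
We write $\mathtt{Step}(w,v,\eta,a)$ for calling $\mathtt{Resolve}$ with fresh samples until (3.1) holds. The proofs for this section are in Appendix B.

### 3.1 Recursive Regularization with Verified Steps

Algorithm 1 tries to solve (MI) with $O(K)$ calls to $\mathtt{Resolve}$. It maintains a pair $(w_k,v_k)$ that approaches the graph of $T$ while $v_k$ stays small.

> **Algorithm 1:** $\mathtt{Trial}(K,N,m)$
>
> 1. Set $w_0=u_0$ and $v_0=0$. For $0\le k\le K$, let
> $$r_k=4^{-k}R,\qquad \varepsilon_k=\frac{\varepsilon}{10(k+1)^2},\qquad h_k=\frac{r_k}{\varepsilon_k}.$$
> 2. For $k=0,\dots,K-1$:
>    - Let $K_k=\lceil K/(k+1)^2\rceil$, $\mu_k=1/(4K_k)$, $\eta_k=\mu_kh_k$ and $a_k=r_k\sqrt{\mu_k}/8$.
>    - Set $z=w_k+h_kv_k$ and $x=w_k$.
>    - Repeat $20K_k$ times:
> $$(u,y)=\mathtt{Step}\big(x,(z-x)/h_k,\eta_k,a_k\big),\qquad x\leftarrow x-\eta_k\big(y+(u-z)/h_k\big).$$
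>    - Set $w_{k+1}=x$ and $v_{k+1}=(z-x)/h_k$.
> 3. Return $\mathtt{Step}(w_K,v_K,h_K,r_K)$.
>
> Abort the trial if it has not finished after $108K$ calls to $\mathtt{Resolve}$.

**Lemma 3.1.** *Let Assumptions 1 and 2 hold, and suppose that*
$$40C_\nu^2\,\omega(R/\sqrt K)\le\varepsilon\sqrt{NK}. \tag{3.2}$$
*With probability at least $1-e^{-2mK}$, Algorithm 1 returns $(u,y)$ with $y\in T(u)$ and $\|y\|\le\varepsilon$.*

No parameter of the trial depends on the moduli, so it is enough to search over $K$. An *exact trial* is $\mathtt{Trial}(K,1,1)$ with $F$ itself used as the sampling oracle.

> **Algorithm 2:** Universal variance reduction
>
> For $K=1,2,4,\dots$:
> 1. Run the exact trial.
> 2. Let $m=\lceil\ell/K\rceil$. If $m\le n$, run $\mathtt{Trial}(K,n/m,m)$ with the oracle $F_\xi$.
> 3. If either trial returned $(u,y)$ with $\|y\|\le\varepsilon$, output that pair and stop.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold. Algorithm 2 stops almost surely, and its output satisfies $y\in F(u)+G(u)$ and $\|y\|\le\varepsilon$. It makes*
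$$O(C_\nu^4\,nK_*)$$
*oracle calls, both in expectation and with probability at least $1-\delta$. It does not use $\nu$, $\omega$ or $\omega_F$. If these three are given, the same guarantees can be achieved without knowing $R$.*

**Corollary 3.3.** *If $\omega(r)=Lr^\nu$ and $\omega_F(r)=L_Fr^\nu$, then $nK_*$ has the order displayed in (1.1). In particular, with $\delta=1/e$, the expected cost of Algorithm 2 is*
$$O_\nu\Big(n+n^{\frac\nu{1+\nu}}(LR^\nu/\varepsilon)^{\frac2{1+\nu}}\Big).$$

For $\nu=1$, this is Zhou's bound, now with a residual that is at most $\varepsilon$ on every run. Only one of $L$ and $R$ has to be supplied.

### 3.2 Certified Approximation of the Resolvent

A point near the resolvent need not pass (3.1), because $F$ may vary rapidly there. We therefore solve a sequence of resolvent problems with halving step sizes and summable sample budgets.

Fix $\tau=1/2400$. The basic solver $\mathtt{SFB}(c,g,t,B)$ is a stochastic forward-backward iteration. It sets $\alpha=\tau^2/(16B)$, starts at $x=c$, and returns the result of $\lceil\alpha^{-1}\log(2/\tau^2)\rceil$ updates
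$$x\leftarrow J_{\alpha tG}\Big(x-\alpha\big[x-c+t\big(F_\xi(x)-F_\xi(c)-g\big)\big]\Big),$$
each with a fresh sample $\xi$.

We combine independent runs as follows. Given $M$ points, assign to each the smallest radius of a closed ball around it that contains more than $M/2$ of the points. Let $\mathrm{Med}$ be the first point whose radius is minimal.

> **Algorithm 3:** $\mathtt{Resolve}(w,v,\eta,N,m)$
>
> 1. Set $c_0=w$, $g_0=v-F(w)$ and $S=\lceil\sqrt N\rceil+6$.
> 2. For $s=0,\dots,S$:
>    - Let $t_s=2^{-s}\eta$, $B_s=\lceil N/(s+1)^3\rceil$ and $M_s=4m+s+2$.
>    - Let $c_{s+1}$ be $\mathrm{Med}$ of $M_s$ independent runs of $\mathtt{SFB}(c_s,g_s,t_s,B_s)$.
>    - Let $\Delta_s$ be $\mathrm{Med}$ of $M_s$ independent averages, each of $B_s/\tau^2$ independent samples of $F_\xi(c_{s+1})-F_\xi(c_s)$.
>    - Set $g_{s+1}=g_s-\Delta_s-(c_{s+1}-c_s)/t_s$.
> 3. Set $u=J_{t_SG}(c_{S+1}+t_Sg_{S+1})$ and $g=g_{S+1}+(c_{S+1}-u)/t_S$.
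> 4. Return $(u,y)$ with $y=F(u)+g$.

**Theorem 3.4.** *Let Assumptions 1 and 2 hold. Algorithm 3 always returns a pair with $y\in T(u)$. It evaluates $F$ twice and makes $O(mN)$ calls to the sampling oracle and to resolvents of $G$. If $a>0$ satisfies*
$$C_\nu\,\eta\,\omega(a)\le a\sqrt N, \tag{3.3}$$
*then (3.1) holds with probability at least $1-16^{-m}$.*

With $mN=n$, increasing $m$ makes a step more reliable but lowers the admissible step size. The choice $m=\lceil\ell/K\rceil$ spreads the required confidence over all $O(K)$ steps.

## 4 A Matching Lower Bound

Here $G=0$, $u_0=0$, and Assumption 2 refers to uniform sampling. An algorithm knows all parameters of the problem class. It chooses each query $(i,x)\in\{1,\dots,n\}\times\mathbb R^d$, and finally its output, as an arbitrary measurable function of its random seed and the earlier answers.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Fix $n\ge1$, $R>0$, $\nu$-regular moduli $\omega_F\le\omega$, $0<\varepsilon<\omega_F(R)/2$ and $0<\delta\le1/e$. There is a dimension $d$ such that, for every randomized algorithm making at most $cnK_*$ queries, some instance satisfying Assumptions 1 and 2 has*
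$$\mathbb P\big(\|F(u_{\mathrm{out}})\|>\varepsilon\big)>\delta.$$

An algorithm with a random stopping time can be cut off at a fixed budget. Hence the high-probability cost in Theorem 3.2 is optimal. By Markov's inequality, so is its expected cost when $\delta=1/e$.

The hard instance has $K$ random directions that must be discovered in order. Each is visible in only $m$ components. Finding one takes more than $n/4$ queries with probability at least $2^{-m}$, so all $K$ searches are slow with probability at least $2^{-mK}$.

The construction starts from shifted affine functions, as in Nemirovski and Yudin (1983) and Guzmán and Nemirovski (2015). It uses random directions as in Woodworth and Srebro (2016), and a norm term against large queries as in Diakonikolas and Guzmán (2020). We weight the gradients of these functions by the increments of their running maximum. The resulting operator is monotone, Lipschitz and bounded, which lets us fit it under any regular modulus. Appendix C has the proof.

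## 5 Conclusion

We determined the residual complexity of finite-sum monotone inclusions for every regular mean-square modulus and every confidence level. A single algorithm attains it without knowledge of the modulus.

These are oracle bounds. The algorithm has nested loops and large constants, and the arithmetic needed for $\mathrm{Med}$ is not counted. The upper and lower bounds differ by a factor polynomial in $1/\nu$. The lower bound uses high dimension and components that satisfy the modulus only in mean square. It does not settle the smaller class in which every component satisfies the modulus.

## A Background

For $t>0$, define $\Pi_t(w,v)=(\hat u,\hat y)$ by
$$\hat u=J_{tT}(w+tv),\qquad \hat y=v+(w-\hat u)/t\in T(\hat u).$$

**Lemma A.1.** *If $y\in T(x)$, then $\|w-J_{tT}(w+tv)\|\le\|w-x\|+t\|v-y\|$.*

*Proof.* Write $J=J_{tT}$. Since $J(x+ty)=x$,
$$w-J(w+ty)=(\mathrm{Id}-J)(w+ty)-(\mathrm{Id}-J)(x+ty).$$
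This vector has norm at most $\|w-x\|$. Also $\|J(w+ty)-J(w+tv)\|\le t\|v-y\|$. ∎

The next lemma is the standard guarantee for the selection rule.

**Lemma A.2.** *Let $x_1,\dots,x_M$ be independent, with $\mathbb E\|x_i-x\|^2\le\rho^2$ for a fixed $x$. Then $\|\mathrm{Med}-x\|\le12\rho$ with probability at least $1-2^{-M}$.*

*Proof.* Call $x_i$ good if $\|x_i-x\|\le4\rho$. Each point is bad with probability at most $1/16$. The probability that at least $M/2$ points are bad is therefore at most $2^M16^{-M/2}=2^{-M}$.

Otherwise, every good point is assigned a radius of at most $8\rho$. The ball assigned to $\mathrm{Med}$ then has radius at most $8\rho$. It contains a strict majority of the points, so it contains a good one. ∎

## B Omitted Proofs from Section 3

### B.1 Approximating the Resolvent

**Lemma B.1.** *Let $B\ge1$ and $b>0$, and suppose that $t\,\omega(r)\le\sqrt B\max\{r,b\}$ for all $r\ge0$. Put*
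$$\hat u=J_{tT}\big(c+t(F(c)+g)\big),\qquad Z=\max\{\|c-\hat u\|,b\}.$$
*The output $x$ of $\mathtt{SFB}(c,g,t,B)$ satisfies $\mathbb E\|x-\hat u\|^2\le\tau^2Z^2$.*

*Proof.* The map $H(x)=x-c+t(F(x)-F(c)-g)$ is $1$-strongly monotone. We have $-H(\hat u)\in tG(\hat u)$, so $\hat u=J_{\alpha tG}(\hat u-\alpha H(\hat u))$.

Condition on the current iterate $x$ and let $X=\|x-\hat u\|$. Then
$$\|H(x)-H(\hat u)\|\le X+t\omega(X)\le2\sqrt B\max\{X,Z\}.$$
The bracket in the update is an unbiased estimate of $H(x)$. Its variance is at most
$$t^2\omega(\|x-c\|)^2\le4B\max\{X,Z\}^2.$$
By nonexpansiveness of the resolvent, the next iterate $x^+$ satisfies
$$\mathbb E\|x^+-\hat u\|^2\le(1-2\alpha)X^2+8\alpha^2B(X^2+Z^2)\le(1-\alpha)X^2+\tfrac12\alpha\tau^2Z^2.$$
After $j$ updates, the mean squared error is at most $(e^{-\alpha j}+\tau^2/2)Z^2$. The prescribed number of updates gives the claim. ∎

**Proof of Theorem 3.4.** Line 3 gives $g\in G(u)$, so $y\in T(u)$. Apart from the two evaluations of $F$, the number of calls is of order
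$$\sum_{s=0}^S(4m+s+2)\Big(1+\frac N{(s+1)^3}\Big)=O(mS+S^2+mN)=O(mN).$$

Now assume (3.3), and put $b_s=2^{-s}a/(s+1)^2$. Regularity gives $\omega(b_s)\le2^{-\nu s}\omega(a)$. Hence
$$\frac{t_s\omega(b_s)}{b_s}\le(s+1)^22^{-\nu s}\,\frac{\eta\,\omega(a)}a\le\frac{\sqrt N}{(s+1)^2}\le\sqrt{B_s}.$$
By (2.1),
$$t_s\omega(r)\le\sqrt{B_s}\max\{r,b_s\}\qquad(r\ge0). \tag{B.1}$$

*One stage.* Let $\theta=12\tau=1/200$, and define
$$y_s=F(c_s)+g_s,\qquad(\hat u_s,\hat y_s)=\Pi_{t_s}(c_s,y_s),\qquad D_s=\|c_s-\hat u_s\|,\qquad Z_s=\max\{D_s,b_s\}.$$
In particular, $(c_0,y_0)=(w,v)$.

Condition on the earlier stages. Lemmas B.1 and A.2 give $\|c_{s+1}-\hat u_s\|\le\theta Z_s$, except with probability $2^{-M_s}$. When this bound holds, $\|c_{s+1}-c_s\|\le2Z_s$. Conditional on such a $c_{s+1}$, (B.1) shows that each average used for $\Delta_s$ has root mean squared error at most $2\tau Z_s/t_s$. Thus, except with a further probability $2^{-M_s}$,
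$$t_s\|F(c_{s+1})-F(c_s)-\Delta_s\|\le2\theta Z_s.$$
The failure probabilities sum to at most $\sum_{s\ge0}2^{1-M_s}=16^{-m}$. Assume from now on that no failure occurs.

The update of $g_s$ gives
$$y_{s+1}-\hat y_s=(\hat u_s-c_{s+1})/t_s+F(c_{s+1})-F(c_s)-\Delta_s.$$
Consequently, for $0\le s\le S$,
$$\|c_{s+1}-\hat u_s\|\le\theta Z_s,\qquad t_s\|y_{s+1}-\hat y_s\|\le3\theta Z_s. \tag{B.2}$$

*Summing over stages.* For $s<S$, Lemma A.1 and (B.2) give $D_{s+1}\le4\theta Z_s$. The numbers $Y_s=2^sZ_s$ therefore satisfy
$$Y_0\le D_0+a,\qquad Y_{s+1}\le8\theta Y_s+\frac a{(s+2)^2}.$$
Summing yields
$$\sum_{s=0}^SY_s\le\frac{D_0+2a}{1-8\theta}\le2D_0+4a. \tag{B.3}$$

Give pairs the norm $\|(x,x')\|_\eta=\|x\|+\eta\|x'\|$. In this norm, $(c_{s+1},y_{s+1})$ is within $4\theta Y_s$ of $(\hat u_s,\hat y_s)$ by (B.2). Its distance to $(\hat u_{s+1},\hat y_{s+1})$ is $(1+2^{s+1})D_{s+1}\le16\theta Y_s$. Hence
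$$\|(\hat u_{s+1},\hat y_{s+1})-(\hat u_s,\hat y_s)\|_\eta\le20\theta Y_s\qquad(s<S). \tag{B.4}$$

*The returned pair.* Let $t=t_S$, $\rho=\max\{\theta Z_S,b_S\}$ and $\hat g=\hat y_S-F(\hat u_S)\in G(\hat u_S)$. Since $B_S=1$, (B.1) and (B.2) give $t\|g_{S+1}-\hat g\|\le4\rho$. So $c_{S+1}+tg_{S+1}$ is within $5\rho$ of $\hat u_S+t\hat g$.

Nonexpansiveness of $J_{tG}$ and $\mathrm{Id}-J_{tG}$ now gives $\|u-\hat u_S\|\le5\rho$ and $t\|g-\hat g\|\le5\rho$. By (B.1), also $t\|F(u)-F(\hat u_S)\|\le5\rho$. Since $S\ge7$,
$$\|(u,y)-(\hat u_S,\hat y_S)\|_\eta\le15\cdot2^S\rho\le15\theta Y_S+a/4.$$
Combining this with (B.3) and (B.4), we obtain
$$E:=\|(u,y)-(\hat u_0,\hat y_0)\|_\eta\le20\theta(2D_0+4a)+\frac a4\le\frac{D_0+4a}5.$$
Since $D_0\le\|u-w\|+E$, it follows that $E\le\|u-w\|/4+a$. Finally, $\hat u_0+\eta\hat y_0=w+\eta v$, so the left side of (3.1) is at most $E$. ∎

### B.2 The Outer Iteration

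**Proof of Lemma 3.1.** We first show that every completed trial succeeds. We then bound the probability of an abort.

*The invariant.* We claim that for each $k\le K$ there is a pair $(\bar u,\bar y)$ with
$$\bar y\in T(\bar u),\qquad\|w_k-\bar u\|\le r_k,\qquad\|v_k-\bar y\|\le\varepsilon_k. \tag{B.5}$$
For $k=0$, take $(u_*,0)$.

Assume (B.5) for some $k<K$, and drop the index from $r,h,\mu,\eta,a$. Let $(\hat u,\hat y)=\Pi_h(w_k,v_k)$, so that $\hat y=(z-\hat u)/h$. Lemma A.1 gives $\|w_k-\hat u\|\le2r$.

Consider one update $x^+=x-\eta q$, where $q=y+(u-z)/h$. Monotonicity of $T$ gives $\langle q,u-\hat u\rangle\ge\|u-\hat u\|^2/h$. Moreover,
$$u-x^+=\Big[u-x+\eta\Big(y-\frac{z-x}h\Big)\Big]+\mu(u-x).$$
The test (3.1) and $\mu\le1/4$ imply $\|u-x^+\|\le\frac12\|u-x\|+a$. Therefore
$$\begin{aligned}
\|x^+-\hat u\|^2&=\|x-\hat u\|^2-2\eta\langle q,u-\hat u\rangle-\|u-x\|^2+\|u-x^+\|^2\\
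&\le\|x-\hat u\|^2-2\mu\|u-\hat u\|^2-\tfrac12\|u-x\|^2+2a^2\\
&\le(1-\mu)\|x-\hat u\|^2+2a^2.
\end{aligned}$$
After $20K_k=5/\mu$ updates,
$$\|w_{k+1}-\hat u\|^2\le4e^{-5}r^2+2a^2/\mu\le r^2/16.$$
Thus $\|w_{k+1}-\hat u\|\le r_{k+1}$ and $\|v_{k+1}-\hat y\|\le\varepsilon_k/4\le\varepsilon_{k+1}$. This proves (B.5) for $k+1$. We also have
$$\|v_{k+1}-v_k\|=\|w_{k+1}-w_k\|/h\le\tfrac94\varepsilon_k. \tag{B.6}$$

*The output.* For the returned pair, put $e=u-w_K+h_K(y-v_K)$. Then $u=J_{h_KT}(w_K+h_Kv_K+e)$. By (B.5), Lemma A.1 and nonexpansiveness, $\|u-w_K\|\le2r_K+\|e\|$.

Substituting this into the test gives $\|e\|\le2r_K$, and hence $h_K\|y-v_K\|\le6r_K$. Together with (B.6),
$$\|y\|\le6\sum_{k=0}^K\varepsilon_k\le\frac{\pi^2}{10}\,\varepsilon<\varepsilon.$$

*The probability of an abort.* For $k<K$, we have $\sqrt{\mu_k}\le(k+1)/(2\sqrt K)$, and so $a_k\le2^{-k}R/\sqrt K$. By regularity and (3.2),
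$$\frac{\eta_k\omega(a_k)}{a_k}=\frac{8\sqrt{\mu_k}\,\omega(a_k)}{\varepsilon_k}\le40(k+1)^32^{-\nu k}\,\frac{\omega(R/\sqrt K)}{\varepsilon\sqrt K}\le\frac{\sqrt N}{C_\nu}.$$
For the last step, $r_K\le2^{-K}R/\sqrt K$ similarly gives
$$\frac{h_K\omega(r_K)}{r_K}\le10(K+1)^32^{-\nu K}\,\frac{\omega(R/\sqrt K)}{\varepsilon\sqrt K}\le\frac{\sqrt N}{C_\nu}.$$
Thus (3.3) holds in every call. By Theorem 3.4, each call is rejected with probability at most $16^{-m}$, conditional on the past.

A trial needs $1+20\sum_{k<K}K_k\le54K$ accepted calls. An abort therefore requires at least $54K$ rejections among $108K$ calls. A union bound over their positions bounds its probability by
$$2^{108K}16^{-54mK}\le e^{-2mK}.\qquad∎$$

### B.3 Total Complexity

**Proof of Theorem 3.2.** Any output is correct by Theorem 3.4 and the stopping rule. A call to $\mathtt{Resolve}$ costs $O(n)$ in the sampled trial, because $mN=n$. In the exact trial it uses $O(1)$ evaluations of $F$ and $O(1)$ resolvents. Hence round $K$ always costs $O(nK)$.

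Let $\bar K$ be the first power of two that is at least $1600C_\nu^4K_*$. For $K\ge\bar K$, (2.2) gives $40C_\nu^2\mathcal E(K)\le\varepsilon$. There are two cases.

- Suppose the first term attains the minimum in $\mathcal E(K)$. The oracle of the exact trial has modulus $\omega_F$, so that trial satisfies (3.2). It is deterministic and succeeds with positive probability, so it succeeds.
- Otherwise, $\omega_F\le\omega$ implies $1+\ell/K<n$. Since $m\le1+\ell/K$, the sampled trial is run and satisfies (3.2). It fails with probability at most $e^{-2mK}\le e^{-\ell-K}$.

Thus the algorithm stops by round $\bar K$ with probability at least $1-\delta$. It continues past a round $K\ge\bar K$ with probability at most $e^{-K}$. This proves almost sure termination and the expected cost $O(n\bar K)$.

Finally, suppose that $\nu$ and the moduli are known but $R$ is not. For fixed $K$, the expression $\mathcal E(K)$ increases continuously from $0$ to $\infty$ as a function of the radius. In round $K$, use the radius $R_K$ at which it equals $\varepsilon/(40C_\nu^2)$. For $K\ge\bar K$ we have $R_K\ge R$, so the preceding argument applies with $R_K$. The cost of earlier rounds and the correctness of any output do not depend on whether the radius is valid. ∎

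**Proof of Corollary 3.3.** The inequality $\mathcal E(K)\le\varepsilon$ holds exactly when
$$K^{1+\nu}\ge\kappa_F^2\qquad\text{or}\qquad K^{1+\nu}\ge\frac{\kappa^2}n+\frac{\kappa^2\ell}{nK}.$$
Hence, up to absolute constants,
$$K_*\asymp1+\min\Big\{\kappa_F^{\frac2{1+\nu}},\ (\kappa^2/n)^{\frac1{1+\nu}}+(\kappa^2\ell/n)^{\frac1{2+\nu}}\Big\}.$$
For $\ell=1$, the last summand is at most $1+(\kappa^2/n)^{1/(1+\nu)}$. ∎

## C Omitted Proofs from Section 4

### C.1 The Hard Instances

Fix integers $K\ge1$ and $1\le m\le\lceil n/2\rceil$, and put
$$a=\frac R{\sqrt K},\qquad\zeta=\frac a{6K},\qquad\lambda=\frac1{20a}\min\Big\{\omega_F(a),\ \sqrt{\frac mn}\,\omega(a)\Big\}.$$
For $y=(y_0,\dots,y_K)$, define
$$\beta=\big(\max_ky_k-a\big)_+,\qquad\sigma_k=\big(\max_{j\le k}y_j-\beta\big)_+,\qquad p_k=\sigma_k-\sigma_{k-1},$$
where $\sigma_{-1}=0$. Then $p\ge0$ and $\sum_kp_k=\sigma_K=\min\{a,(\max_ky_k)_+\}$. Also,
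$$y_k-\sigma_k\le\beta,\quad\text{with equality whenever }p_k>0. \tag{C.1}$$

**Lemma C.1.** *The map $y\mapsto p$ is monotone and $2$-Lipschitz.*

*Proof.* Let $p',\sigma'$ correspond to $y'$. By (C.1),
$$\langle y-\sigma,p'-p\rangle\le\beta(\sigma'_K-\sigma_K)\le0,$$
because $\beta>0$ forces $\sigma_K=a$. Add the same inequality with $y$ and $y'$ exchanged. Since $\sigma$ is the vector of partial sums of $p$, we get
$$\langle y-y',p-p'\rangle\ge\langle\sigma-\sigma',p-p'\rangle=\tfrac12\|p-p'\|^2+\tfrac12(\sigma_K-\sigma'_K)^2.$$
Both claims follow. ∎

Take orthonormal vectors $e_1,\dots,e_K\in\mathbb R^d$ and sets $S_1,\dots,S_K\subseteq\{1,\dots,n\}$ of size $m$. Define the convex functions
$$f_0(x)=2(\|x\|-R),\qquad f_k(x)=a-2k\zeta-\langle e_k,x\rangle\quad(1\le k\le K).$$
Write $p(x)$ for the vector $p$ associated with $y=f(x)$. Let $P$ be the projection onto the ball of radius $R$ around $0$, and set
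$$F_i(x)=\lambda\Big(\frac2Rp_0(x)P(x)-\frac nm\sum_{k:\,i\in S_k}p_k(x)e_k\Big). \tag{C.2}$$

**Lemma C.2.** *These components satisfy Assumptions 1 and 2, with $u_*=a\sum_ke_k$.*

*Proof.* If $p_0(x)>0$, then $\|x\|>R$ and $\nabla f_0(x)=2P(x)/R$. Hence $F(x)$ is the sum of $\lambda p_k(x)\nabla f_k(x)$ over the indices with $p_k(x)>0$. Convexity gives
$$\langle F(x),x-x'\rangle\ge\lambda\langle p(x),f(x)-f(x')\rangle. \tag{C.3}$$
Adding the inequality with $x,x'$ exchanged and using Lemma C.1 shows that $F$ is monotone. We have $\|u_*\|=R$ and $f(u_*)\le0$, so $p(u_*)=0$ and $F(u_*)=0$.

Let $\rho=\min\{\|x-x'\|,a\}$. The map $f$ is $\sqrt5$-Lipschitz and $\|p\|\le a$, so $\|p(x)-p(x')\|\le5\rho$. Between $x$ and $x'$, the term $2p_0P/R$ changes by at most
$$10\rho+\frac{2a}R\min\{\|x-x'\|,2R\}\le14\rho.$$
By orthonormality and $|S_k|=m$, we obtain $\|F(x)-F(x')\|\le19\lambda\rho$ and
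$$\Big(\frac1n\sum_i\|F_i(x)-F_i(x')\|^2\Big)^{1/2}\le\lambda\big(14+5\sqrt{n/m}\big)\rho\le19\lambda\sqrt{n/m}\,\rho.$$
The choice of $\lambda$ and the left inequality in (2.1) give Assumption 2. ∎

Call $x$ *blind to* $e_k$ if $\|x\|\ge3R$ or $|\langle e_k,x\rangle|\le\zeta$. For $0\le k\le K$, let $F_i^{[k]}$ be (C.2) built from $f_0,\dots,f_k$ alone, with the same $a,\zeta,\lambda$. It depends only on $e_1,\dots,e_k$ and $S_1,\dots,S_k$.

**Lemma C.3.** *Let $1\le k\le K$, and let $x$ be blind to $e_k,\dots,e_K$. Then*
$$F_i(x)=\begin{cases}F_i^{[k]}(x),&i\in S_k,\\F_i^{[k-1]}(x),&i\notin S_k,\end{cases}\qquad\text{and}\qquad\|F(x)\|\ge\frac{\lambda a}{32\sqrt K}.$$

*Proof.* If $\|x\|\ge3R$, then $f_0(x)\ge\|x\|+a\ge f_j(x)$ for all $j\ge1$. So $p(x)=(a,0,\dots,0)$ in the full instance and in every truncation, and $\|F(x)\|=2\lambda a$.

Now let $\|x\|<3R$. For $j\ge k$ we have $f_j(x)\le a$, so these functions do not affect $\beta$. For $j>k$,
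$$f_j(x)\le a-(2j-1)\zeta\le a-(2k+1)\zeta\le f_k(x),$$
so $p_j(x)=0$. This proves the formula for $F_i(x)$.

Next, $f_K(x)\ge a-(2K+1)\zeta\ge a/2$, and thus $\sigma_K\ge a/2$. By (C.3), $f(u_*)\le0$ and (C.1),
$$\langle F(x),x-u_*\rangle\ge\lambda\sum_jp_j\sigma_j\ge\frac{\lambda\sigma_K^2}2\ge\frac{\lambda a^2}8.$$
Since $\|x-u_*\|\le4R=4a\sqrt K$, the norm bound follows. ∎

### C.2 The Information Argument

**Lemma C.4.** *For every $K\ge1$ and all sufficiently large $d$, any randomized algorithm making at most $nK/8$ queries has an instance of the form (C.2) on which*
$$\mathbb P\big(\|F(u_{\mathrm{out}})\|\ge\mathcal E(K)/1200\big)>\delta.$$

*Proof.* Choose
$$m=\max\big\{1,\ \min\{\lfloor\ell/K\rfloor,\lceil n/2\rceil\}\big\}.$$
Then $m\ge\frac13\min\{1+\ell/K,n\}$. Since $\omega_F\le\omega$,
$$\frac{\lambda a}{32\sqrt K}\ge\frac{\mathcal E(K)}{640\sqrt3}\ge\frac{\mathcal E(K)}{1200}. \tag{C.4}$$
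Draw the orthonormal frame and the sets $S_k$ uniformly and independently. We may assume that the algorithm makes exactly $Q=\lfloor nK/8\rfloor$ queries. Regard its output as the point of an additional query, numbered $Q+1$.

*An idealized run.* This run starts in phase $1$. In phase $k\le K$, a query $(i,x)$ with $i\notin S_k$ is answered by $F_i^{[k-1]}(x)$. A query with $i\in S_k$ is answered by $F_i^{[k]}(x)$ and ends the phase. After phase $K$, the true answers are given. Extend the run beyond query $Q+1$ by cycling through the indices, so that every phase ends.

*Long phases.* Call a phase long if it contains more than $n/4$ queries. Condition on the seed, the frame and $S_1,\dots,S_{k-1}$. This fixes the history before phase $k$. It also fixes the sequence of indices that would be queried in phase $k$ as long as none belongs to $S_k$. The set $S_k$ is still uniform. So the conditional probability that phase $k$ is long is at least
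$$\prod_{j=0}^{m-1}\Big(1-\frac{n/4}{n-j}\Big)\ge2^{-m}.$$
For $m=1$, the product equals $3/4$.

Let $\mathcal L$ be the event that at least $K/2$ phases are long. If $m=1$, Markov's inequality for the number of short phases gives $\mathbb P(\mathcal L)\ge1/2>\delta$. If $m\ge2$, then $mK\le\ell$, so $\mathbb P(\mathcal L)\ge2^{-mK}>e^{-\ell}=\delta$. Neither bound depends on $d$.

On $\mathcal L$, the $K$ phases contain more than $nK/8$ queries in total. Hence query $Q+1$ is made during one of them.

*Comparison with the true run.* Let $\mathcal B$ be the event that one of the first $Q+1$ queries is made in a phase $k\le K$ and is not blind to some $e_j$ with $j\ge k$.

Fix a query number and indices $k\le j$. Condition on the seed, all the sets and $e_1,\dots,e_{k-1}$. These determine whether that query is made in phase $k$ and, if it is, its point $x$. The vector $e_j$ is uniform on the unit sphere of a subspace of dimension at least $d-K$. If $\|x\|\ge3R$, the point is blind by definition. Otherwise, $\mathbb E\langle e_j,x\rangle^2\le9R^2/(d-K)$. Markov's inequality and a union bound give
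$$\mathbb P(\mathcal B)\le\frac{9(Q+1)K^2R^2}{\zeta^2(d-K)}.$$
Thus $\mathbb P(\mathcal L\setminus\mathcal B)>\delta$ once $d$ exceeds a threshold that does not depend on the algorithm.

Outside $\mathcal B$, Lemma C.3 and induction show that the idealized and true runs agree up to and including the output. On $\mathcal L\setminus\mathcal B$, Lemma C.3 and (C.4) also give $\|F(u_{\mathrm{out}})\|\ge\mathcal E(K)/1200$. Averaging over the frame and the sets yields a fixed instance with the stated property. ∎

**Proof of Theorem 4.1.** Let $M=1200^2$ and $c=1/(16M)$.

Suppose first that $K_*>M$, and put $K=\lfloor(K_*-1)/M\rfloor\ge1$. Then $K_*\le2MK$, so $cnK_*\le nK/8$. By (2.2) and the minimality of $K_*$,
$$\mathcal E(K)\ge1200\,\mathcal E(K_*-1)>1200\,\varepsilon.$$
Lemmas C.2 and C.4 give the result.

Now suppose that $K_*\le M$, so the algorithm makes at most $n/8$ queries. Work in dimension one. Draw an index $i_0$ and a sign $\chi\in\{-1,1\}$ uniformly and independently, and let
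$$F_i(x)=\frac{\omega_F(R)}{2R}\big(P(x)-n\chi R\,\mathbf 1\{i=i_0\}\big).$$
The average is monotone and vanishes at $\chi R$. Assumption 2 follows from (2.1).

Since $\varepsilon<\omega_F(R)/2$, every point with residual at most $\varepsilon$ has sign $\chi$. With probability at least $7/8$, the algorithm never queries $i_0$. On that event its output is independent of $\chi$. It therefore fails with probability at least $7/16>1/e\ge\delta$, and averaging gives a fixed instance on which this holds. ∎
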